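\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{When Must the Shares Be Fixed in Advance?\\ A Converse for Monotonic Aggregation Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buyers who pool their money to bid for a divisible resource have to agree on how to divide the resource and its price. The monotonic aggregation mechanisms of Kamble and Walrand do this in a coalition-strategyproof way, by fixing one division for each possible set of winners before any utility is reported. We ask whether the group has any alternative. We consider deterministic mechanisms that divide the resource and the price exactly, never charge a buyer more than her reported utility, and give no share away for free. For concave non-decreasing utilities, and for every subclass that meets a richness condition, we prove that coalition-strategyproofness forces fixed shares: at each price, the set of winners determines the whole outcome. Under the tie-breaking assumption of Kamble and Walrand, we then characterize the coalition-strategyproof mechanisms that do not depend on the unit of money and in which every buyer is able to win. Some of them are not monotonic. The monotonic ones are exactly those in which the arrival of a buyer never displaces a winner. For the class of all concave non-decreasing utilities we give an explicit finite test on the shares.
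\end{abstract}

\section{Introduction}
Two laboratories that buy an instrument together rarely need it equally, and the same is true of small firms that bid jointly for a block of radio spectrum. It seems natural that the member with the greater need should take more of the resource and pay more for it. Since needs are private, the group would have to ask for them and then adapt the division to the answers.

Kamble and Walrand \cite{KW} designed mechanisms for such a group that no coalition of its members can manipulate. Their \emph{monotonic aggregation mechanisms} collect a utility function from every buyer, but use it only to decide who wins. The shares of each possible set of winners are fixed beforehand, and they must satisfy a monotonicity condition across sets. One might suspect that this rigidity is only a feature of their construction. Indeed, when participation is compulsory, a divisible good can be divided in a strategyproof way that responds continuously to the reports \cite{Sprumont,BJ}.

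In this paper we ask whether fixed shares and monotonicity are necessary. We consider deterministic mechanisms with exact division of the resource and the price, voluntary participation and no free shares. Utilities come from a \emph{rich} class of concave functions, a notion that covers the class of all concave non-decreasing functions and the class of power functions used in \cite{KW}. As in \cite{KW}, a buyer prefers winning with zero surplus to losing.

Our main result is that fixed shares are necessary (Theorem \ref{fixed}). At a given price, a coalition-strategyproof mechanism for $n$ buyers has at most $2^n$ outcomes, at most one for each set of winners. We assume no symmetry, continuity or efficiency, and the proof uses only deviations by a single buyer and by the whole group.

Monotonicity turns out to be almost necessary. Suppose that every buyer is able to win and that the mechanism does not depend on the unit of money. Then it is coalition-strategyproof if and only if it selects the unique \emph{stable set} of a suitable schedule of shares (Theorem \ref{stable}). Such a schedule need not be monotonic, but it can fail to be so only if some buyer has exactly the same shares in two adjacent sets (Theorem \ref{generic}). Forbidding a newcomer from displacing a winner singles out the mechanisms of \cite{KW} with positive shares (Theorem \ref{converse}). Finally, we make the characterization explicit for the class of all concave non-decreasing utilities, and for mechanisms that treat equal reports equally.

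\section{Model: Dividing a jointly bought resource}
A group $L=\{1,\dots,n\}$ of $n\geq2$ buyers submits one bid in a second-price auction for a divisible resource. Let $p$ be the larger of the reserve price and the highest competing bid. The group wins and pays $p$ if its bid is at least $p$. We only consider prices $p>0$.

Buyer $i$ has a private utility $U_i(z)$ for a fraction $z$ of the resource. Let $\C$ be the class of concave non-decreasing functions $U:[0,1]\to\mathbb{R}_+$ with $U(0)=0$. A non-zero member of $\C$ is positive on $(0,1]$. Utilities and reports belong to a class $\K\subseteq\C$.

\begin{definition}
The class $\K$ is \emph{rich} if it is closed under multiplication by non-negative constants and contains strictly increasing functions $\varphi_1,\varphi_2,\dots$ such that $\varphi_k(1)=1$ and $\varphi_k(z)\to1$ for every $z\in(0,1]$.
\end{definition}

Thus a rich class allows for buyers who care mostly about having access to the resource. The class $\C$ is rich, and so is the class of functions $cz^\alpha$ with $c\ge0$ and $0<\alpha\leq\frac12$ (with or without $\alpha=0$). Another example consists of the zero function and the smooth, strictly increasing, strictly concave members of $\C$, where we can take $\varphi_k(z)=(1-e^{-kz})/(1-e^{-k})$.

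A \emph{division} is a pair $(x,y)$ of non-negative vectors with $\sum_ix_i=\sum_iy_i=1$. It gives buyer $i$ the fraction $x_i$ for the payment $py_i$. An \emph{aggregation mechanism} deterministically assigns to each profile of reports $G\in\K^n$ a bid $b(G)\ge0$, and a division for each price $p\leq b(G)$. At higher prices the outcome is \emph{null}, meaning $x=y=0$. Throughout the paper, every mechanism is required to satisfy:
\begin{enumerate}
\item (Voluntary participation) $py_i\leq G_i(x_i)$ for all $i$.
\item (No free shares) If $x_i>0$, then $y_i>0$.
\end{enumerate}
It follows that $x_i>0$ if and only if $y_i>0$. The buyers for whom this holds form the \emph{winning set}, and the others \emph{lose}. A buyer who reports the zero function always loses.

Buyer $i$ ranks outcomes by her surplus $U_i(x_i)-py_i$. We adopt the \emph{tie rule} of \cite{KW}: she strictly prefers winning with zero surplus to losing. In all other ties she is indifferent.

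\begin{definition}
A mechanism is \emph{coalition-strategyproof} if there is no price, coalition and profile of reports outside the coalition for which a joint misreport leaves every member of the coalition at least as well off as truthful reporting, and some member strictly better off.
\end{definition}

We will also use the following properties, but only where they are named. Each is required at every price.
\begin{itemize}
\item \emph{Sovereignty}: whatever the others report, each buyer has a report with which she wins.
\item \emph{Individual consistency} \cite{KW}: the group buys if $G_i(1)>p$ for some $i$.
\item \emph{Unit invariance}: multiplying the price and all the reports by the same positive constant does not change $(x,y)$.
\item \emph{No displacement}: a winner remains a winner when another buyer changes her report from zero to any other function.
\item \emph{Equal treatment}: if $G_i=G_j$, then $(x_i,y_i)=(x_j,y_j)$.
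\end{itemize}

\section{Fixed shares: an overview through examples}
The following examples show why shares cannot adapt to the reports, and where the limits of this phenomenon lie.

\begin{example}{\bf (Two divisions for the same winners)}
Let $n=2$, $p=1$ and $\K=\C$. Suppose that a mechanism uses exactly two divisions in which both buyers win, namely $x=y=(0.4,0.6)$ and $x=y=(0.6,0.4)$. Let both buyers have the utility $\min\{1.5z,0.6\}$. Neither can buy alone. Each has surplus $0.2$ from the smaller share and zero from the larger one. So under truthful reporting one of them, say buyer 1, has zero surplus.

Let her report $\min\{z,0.4\}$ instead. If this were her true utility, both buyers would prefer the first division to the null outcome, and they could obtain it by a joint misreport. A coalition-strategyproof mechanism must therefore buy at this profile. Only the first division is affordable, so buyer 1 gains $0.2$ by lying. In short, a mechanism that can accommodate either buyer invites both to claim that they need accommodating.
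\end{example}

\begin{example}{\bf (Fixed shares without monotonicity)}\label{nonmono}
Let $n=3$ and $\K=\C$. Payment shares equal resource shares, a single winner takes everything, and larger sets use the following shares.
\[
\begin{array}{c|cccc}
\text{Winners}&\{1,2,3\}&\{1,2\}&\{1,3\}&\{2,3\}\\ \hline
\text{Shares}&(\frac13,\frac13,\frac13)&(\frac13,\frac23,0)&(\frac13,0,\frac23)&(0,\frac14,\frac34)
\end{array}
\]
The mechanism selects the set whose members can afford their shares and which no group of outsiders can afford to join. We will verify in Section \ref{explicit} that there is always exactly one such set and that the mechanism is coalition-strategyproof. Suppose that buyer 2 can afford a quarter of the resource but not a third, and buyer 3 can afford all of it. When buyer 1 reports zero, the winners are $\{2,3\}$. When she can afford a third, they are $\{1,3\}$. Buyer 2 is displaced, which never happens in a monotonic aggregation mechanism with positive shares.
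\end{example}

\begin{example}{\bf (A class that is not rich)}\label{thin}
Let $n=2$ and let all utilities have the form $U_i(z)=c_i\sqrt z$. The group bids $\max\{c_1,c_2\}$. If $c_2<p\le c_1$, buyer 1 takes everything. If $c_2\geq p$, buyer 1 gets her favorite division among those with $y_2=\sqrt{x_2}$, which is given by $x_1=c_1^2/(c_1^2+p^2)$.

The surplus of buyer 2 is $(c_2-p)\sqrt{x_2}$, so her willingness to take part does not depend on the choice of buyer 1, and she cannot gain by misreporting. Buyer 1 already gets her best outcome among those that buyer 2 can afford. If $c_2\ge p$, any other division used by the mechanism hurts buyer 1 and the null outcome hurts buyer 2. If $c_2<p$, any division with $x_2>0$ hurts buyer 2. Hence the mechanism is coalition-strategyproof, and it has a continuum of outcomes with the same two winners. So the richness assumption cannot simply be dropped.
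\end{example}

\section{Related work}
The model and the monotonic aggregation mechanisms are due to Kamble and Walrand \cite{KW}, who prove that their conditions are sufficient for coalition-strategyproofness. We know of no earlier converse. Two lines of work come close.

The first is cost sharing with binary demands, where each agent is either served or not. There it is known that the payments of a coalition-strategyproof mechanism depend only on the set served (see \cite{Moulin,IMM,PV}). For submodular costs and exact budget balance, Moulin \cite{Moulin} showed under the standard participation and sovereignty axioms that only cross-monotonic mechanisms remain, up to welfare equivalence; see also \cite{MS}. Juarez \cite{Juarez} studied how the answer depends on the treatment of indifferent agents, and Pountourakis and Vidali \cite{PV} gave a complete characterization for arbitrary costs. Our stable sets are modeled on their stable pairs, and our Theorem \ref{generic} is a local condition in the spirit of the semi-cross-monotonicity of \cite{IMM}. Characterizations of equal cost sharing for an excludable public good appear in \cite{DR,Ohseto}. Bahrani, Garimidi and Roughgarden \cite{BGR} study group bidding with binary demands and obtain harmonic welfare bounds, as do Moulin and Shenker \cite{MS} for a fixed cost.

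In these models a type is one number and there are finitely many allocations from the outset. Here a type is a function and each winning set has a continuum of possible divisions, so finiteness is the main thing to be proved. The tie rule also changes the answer: a winner with zero surplus will not withdraw to help the others, and this leaves room for Example \ref{nonmono}. Moulin \cite{Moulin} treats integer demands as well, under increasing or decreasing marginal costs, but a fixed price with a capacity limit has neither shape. Work on combinatorial cost sharing \cite{DO,BMS} allows multi-parameter types and concentrates on approximate efficiency.

The second line concerns the rigidity of strategyproof exchange. Budget-balanced bilateral trade essentially requires a posted price \cite{HR}, also between groups \cite{XZC}, and strategyproof exchange of divisible goods takes place in fixed proportions under the conditions of \cite{BJ}. In \cite{BJ}, and in the uniform rule \cite{Sprumont}, the quantities still vary with the reports. Berganti\~nos, Mass\'o and Neme \cite{BMN} study the division problem when agents may opt out, in a model without money. In our setting the mechanism is free to choose both quantities and payments, and we show that neither can vary once the winners are known.

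\section{Definitions and main results}
A \emph{schedule} assigns to every non-empty $S\subseteq L$ a division $(x(S),y(S))$ whose winning set is exactly $S$, and to $\emptyset$ the null outcome. Given a price and reports, we use the following terms.
\begin{itemize}
\item A buyer $i\in S$ \emph{accepts} $S$ if $G_i(x_i(S))\geq py_i(S)$, and \emph{rejects} it otherwise. The set $S$ is \emph{affordable} if all its members accept it.
\item A set $T\supsetneq S$ \emph{blocks} $S$ if every buyer in $T\setminus S$ accepts $T$.
\item The set $S$ is \emph{stable} if it is affordable and no set blocks it.
\end{itemize}
Whether $S$ is blocked depends only on the reports outside $S$. The schedule is \emph{admissible} if every profile in $\K^n$ has exactly one stable set. For a rich class this does not depend on the price.

\medskip\hrule\smallskip
\noindent{\bf Stable set mechanism of an admissible schedule:}
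\begin{itemize}
\item Submit the bid
$\displaystyle b(G)=\max_{S\neq\emptyset}\ \min_{i\in S}\ G_i(x_i(S))/y_i(S)$.
\item At a price $p\le b(G)$, use the division of the stable set.
\end{itemize}
\hrule\medskip

This is well defined, since $p\leq b(G)$ holds exactly when $\emptyset$ is blocked, that is, when the stable set is non-empty.

Our main result says that every coalition-strategyproof mechanism has fixed shares, whether or not it is sovereign.

\begin{theorem}\label{fixed}
Let $\K$ be rich. In a coalition-strategyproof mechanism, at any given price, two profiles with the same winning set have the same outcome.
\end{theorem}

Since $\K$ is closed under scaling, we can choose the unit of money so that the price under consideration is $1$, and we do so in all the proofs. Call a division \emph{attainable} if it is the outcome of some profile. The next three lemmas assume the hypotheses of the theorem.

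\begin{lemma}\label{buy}
Let $(x,y)$ be attainable with winning set $S$. If $G_i(x_i)>y_i$ for all $i\in S$, then the outcome at $G$ is not null.
\end{lemma}
\begin{proof}
Otherwise, with true utilities $G$, the whole group could report a profile that yields $(x,y)$. The members of $S$ would gain and the others would be indifferent.
\end{proof}

Next we recover the payments of an attainable division from its winning set alone. We start from buyers who can barely afford the division and raise their utilities one at a time. Nobody's payment can rise appreciably, so by exact recovery of the price nobody's can fall.

\begin{lemma}\label{pay}
Attainable divisions with the same winning set have the same payment shares.
\end{lemma}
\begin{proof}
Let $(x,y)$ be attainable with winning set $S$. For $i\in S$ define
\[
\ell_i^k=\Big(1+\frac1k\Big)\frac{y_i}{\varphi_k(x_i)}\,\varphi_k .
\]
The coefficient of $\varphi_k$ tends to $y_i$ as $k\to\infty$. For $R\subseteq S$, let $G^{R,k}$ be the profile in which the buyers in $R$ report $2\varphi_k$, each $i\in S\setminus R$ reports $\ell_i^k$, and the others report zero. Let $(x^{R,k},y^{R,k})$ be its outcome. We prove by induction on $|R|$ that $y^{R,k}\to y$.

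We first show that
\begin{equation}\label{upper}
\limsup_{k\to\infty}y_i^{R,k}\leq y_i\qquad\text{for all }i\in L.
\end{equation}
For $i\notin R$ this follows from voluntary participation and $\varphi_k\le1$. For $i\in R$, put $R'=R\setminus\{i\}$. By induction $y_i^{R',k}\to y_i>0$, and by voluntary participation $y_i^{R',k}\leq\ell_i^k(x_i^{R',k})$. Together these give $\varphi_k(x_i^{R',k})\to1$. A buyer with true utility $2\varphi_k$ cannot gain by reporting $\ell_i^k$, so
\[
2-y_i^{R,k}\ \geq\ 2\varphi_k(x_i^{R,k})-y_i^{R,k}\ \geq\ 2\varphi_k(x_i^{R',k})-y_i^{R',k}\ \longrightarrow\ 2-y_i .
\]
This proves \eqref{upper}.

For all $i\in S$ we have $\ell_i^k(x_i)>y_i$, and for large $k$ also $2\varphi_k(x_i)>y_i$. By Lemma \ref{buy}, $\sum_iy_i^{R,k}=1=\sum_iy_i$ for large $k$. With \eqref{upper} this gives $y^{R,k}\to y$ and completes the induction.

The profiles $G^{S,k}$ depend on $S$ but not on $(x,y)$. Hence so does $y=\lim_ky^{S,k}$.
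\end{proof}

\begin{lemma}\label{share}
If $(x,y)$ and $(x',y)$ are attainable with winning set $S$, then $x=x'$.
\end{lemma}
\begin{proof}
Let $m=\min_{i\in S}y_i$, and let $\delta>0$ be smaller than every $x_i$ and $x_i'$ with $i\in S$. Choose $\varphi=\varphi_k$ with $1/\varphi(\delta)\le 1+m$. For any numbers $z_i\in[\delta,x_i)$, $i\in S$, consider the profile in which each $i\in S$ reports $y_i\varphi/\varphi(z_i)$ and the others report zero.

By Lemma \ref{buy} the group buys. A buyer $i\in S$ pays at most $(1+m)y_i$, so a proper subset of $S$ can pay at most $(1+m)(1-m)<1$. Therefore the winning set is $S$, and by Lemma \ref{pay} the payments are $y$. Since $\varphi$ is strictly increasing, voluntary participation then gives each $i\in S$ a share of at least $z_i$.

Let $x^*$ be the vector of resource shares when all the $z_i$ equal $\delta$, and regard this profile as the true one. Buyer $i$ can change $z_i$ to any number in $[\delta,x_i)$ and receive at least that share for the same payment. Her utility is strictly increasing and she cannot gain, so $x_i^*\geq x_i$. Both vectors sum to $1$, and hence $x^*=x$. The profile that defines $x^*$ is the same for $x'$, so the same argument gives $x^*=x'$.
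\end{proof}

\noindent{\bf Proof of Theorem \ref{fixed}:} An empty winning set means the null outcome. For a non-empty one, Lemma \ref{pay} determines the payment shares and Lemma \ref{share} the resource shares. \qed

\medskip
This proof did not use the tie rule, nor any coalition other than a single buyer or the whole group. We now determine which schedules can occur and how the winners must be chosen.

\begin{theorem}\label{stable}
Let $\K$ be rich.
\begin{enumerate}
\item The stable set mechanism of an admissible schedule is coalition-strategyproof, sovereign, individually consistent and unit invariant.
\item At each price, a coalition-strategyproof and sovereign mechanism agrees with the stable set mechanism of some admissible schedule. If it is also unit invariant, one schedule serves for all prices.
\end{enumerate}
\end{theorem}

We begin with a form of the familiar non-bossiness property \cite{SS}.

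\begin{lemma}\label{loser}
In a coalition-strategyproof mechanism, if buyer $i$ loses both before and after changing her report, then the winning set does not change.
\end{lemma}
\begin{proof}
Suppose that buyer $j$ wins at only one of the two profiles, and regard the other as true. The coalition $\{i,j\}$ can move to the profile at which $j$ wins. Buyer $i$ is indifferent, and $j$ is strictly better off by voluntary participation and the tie rule.
\end{proof}

For the next two lemmas, fix a coalition-strategyproof and sovereign mechanism on a rich class. By Theorem \ref{fixed} it has finitely many outcomes at price $1$. Choose a multiple $h$ of $\varphi_1$ that exceeds $1$ at every positive resource share in these outcomes. A buyer with utility $h$ can obtain a positive surplus by sovereignty, so a buyer who reports $h$ always wins. In particular, $S$ is the winning set when its members report $h$ and the others report zero. Thus the outcomes of the mechanism form a schedule, and stability refers to this schedule.

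\begin{lemma}\label{unique}
If $S$ is stable at $G$, then $S$ is the winning set at $G$.
\end{lemma}
\begin{proof}
We use induction on the number of members of $S$ who do not report $h$. Those who report $h$ win. If $i\in S$ does not, then $S$ is also stable at $(h,G_{-i})$, and by induction it wins there. So by reporting $h$, buyer $i$ can obtain her shares in $S$. With utility $G_i$ she strictly prefers these to losing, so she wins at $G$. Hence the winning set $T$ contains $S$. By voluntary participation $T$ is affordable, so it would block $S$ if it were strictly larger.
\end{proof}

\begin{lemma}\label{exist}
The winning set at every profile is stable.
\end{lemma}
\begin{proof}
We use induction on the number of buyers who do not report $h$. Let $S$ be the winning set at $G$. It is affordable.

Suppose first that all members of $S$ report $h$, and that some set $T$ blocks $S$. Replace the reports outside $T$ by zero, one at a time. By Lemma \ref{loser} the winning set remains $S$. But $T$ is stable at the resulting profile, which contradicts Lemma \ref{unique}. So $S$ is stable in this case.

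Otherwise choose $i\in S$ with $G_i\neq h$. Let $S'$ be the winning set at $(h,G_{-i})$. It contains $i$, and by induction it is stable there. Since $i$ wins at $G$, the function $G_i$ is non-zero and hence positive on $(0,1]$. Put
\[
t=\max\Big\{1,\ \frac{y_i(S')}{G_i(x_i(S'))}\Big\}.
\]
Then $S'$ is stable at $(tG_i,G_{-i})$, so it wins there by Lemma \ref{unique}. If $t>1$, a buyer with true utility $tG_i$ has zero surplus in $S'$. By reporting $G_i$ she would get $tG_i(x_i(S))-y_i(S)\geq(t-1)y_i(S)>0$, a contradiction. Hence $t=1$, and $S=S'$ is stable at $G$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{stable}:} Lemmas \ref{unique} and \ref{exist} prove the second part at each price. Under unit invariance, the outcome of $G$ at price $p$ is the outcome of $G/p$ at price $1$, so the schedule for price $1$ serves for all prices.

For the first part, voluntary participation, the absence of free shares and unit invariance are immediate. Individual consistency holds because $b(G)\ge G_i(1)$. Call a report of buyer $i$ \emph{high} if it accepts every set containing $i$; large multiples of $\varphi_1$ are high. A buyer $i$ with a high report belongs to the stable set $S$, since otherwise $S\cup\{i\}$ would block it. This gives sovereignty.

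Now let a coalition $Q$ change the profile from $G$, at which its members are truthful, to $G'$. Let $S$ and $T$ be the respective stable sets, and suppose that no member of $Q$ is worse off. Then $Q\cap S\subseteq T$, and every member of $Q\cap T$ accepts $T$ under her true utility. Let $G''$ be obtained from $G$ by replacing the reports in $Q\setminus T$ by zero. These buyers are outside $S$, so $S$ is stable at $G''$. The set $T$ is affordable at $G''$. It is also unblocked, because outside $T$ each report in $G''$ is either zero or the same as in $G'$. By admissibility $S=T$, so the deviation changes nothing. \qed

\medskip
Sovereignty is needed in the second part. For instance, with two buyers and equal shares, one may let buyer 1 take the whole resource whenever she strictly prefers it to one half. She then gets her best outcome among those that buyer 2 can afford, with ties resolved in favor of buyer 2, and the report of buyer 2 has no influence on whether the option is used. This mechanism is coalition-strategyproof but does not always select a stable set.

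In our terms, a schedule is \emph{monotonic} in the sense of \cite{KW} if, for every report and price, a buyer who accepts a set also accepts all its supersets. The monotonic aggregation mechanism starts from $S_1=L$, computes $\beta_j=\min_{i\in S_j}G_i(x_i(S_j))/y_i(S_j)$, and removes the buyers who attain this minimum to form $S_{j+1}$, until no one is left. It bids $\max_j\beta_j$ and selects the first $S_j$ with $\beta_j\geq p$. The definition in \cite{KW} also allows a member of a set to have zero shares in it. We say \emph{with positive shares} to exclude this, as our definition of a schedule does.

\begin{theorem}\label{converse}
Let $\K$ be rich. A mechanism is a monotonic aggregation mechanism with positive shares if and only if it is coalition-strategyproof, individually consistent and unit invariant, and has no displacement. Without unit invariance, the other three properties imply that it agrees with such a mechanism at each price.
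\end{theorem}
\begin{proof}
In a monotonic schedule a union of affordable sets is affordable, so there is a largest affordable set $W$. It blocks every other affordable set. It is itself unblocked, since a set that blocked it would be affordable. Hence the schedule is admissible. As long as $\beta_j<p$ and $W\subseteq S_j$, the buyers removed from $S_j$ reject $S_j$ and so lie outside $W$. Therefore the first affordable $S_j$ equals $W$, and if there is none then $W=\emptyset$. So the monotonic aggregation mechanism is the stable set mechanism, and Theorem \ref{stable} applies. There is no displacement because $W$ can only grow when a zero report is replaced.

Conversely, assume coalition-strategyproofness, individual consistency and no displacement. A buyer who reports $G_i(1)>p$ wins when the others report zero, and she keeps winning as their reports are changed one at a time. So the mechanism is sovereign, and Theorem \ref{stable} gives an admissible schedule at each price.

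Suppose this schedule is not monotonic. Adding buyers one at a time, we find a set $S$, distinct buyers $i,j\in S$ and a report $V$ with which $i$ accepts $S\setminus\{j\}$ but rejects $S$. Let $i$ report $V$, let $S\setminus\{i,j\}$ make high reports, and let the buyers outside $S$ report zero. If $j$ reports zero, then $S\setminus\{j\}$ is stable. If $j$ makes a high report, then $S\setminus\{i\}$ is stable. So $i$ is displaced, a contradiction. Under unit invariance the schedule is the same at all prices.
\end{proof}

Even if displacement is allowed, a failure of monotonicity requires an exact coincidence in the schedule.

\begin{theorem}\label{generic}
Let $\K$ be rich, let the schedule be admissible, and let $i,j\in S$ be distinct. If with some report buyer $i$ accepts $S\setminus\{j\}$ but rejects $S$, then
\[
x_j(S)=x_j(S\setminus\{i\})\quad\text{and}\quad y_j(S)=y_j(S\setminus\{i\}).
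\]
In particular, an admissible schedule with no such coincidence is monotonic.
\end{theorem}
\begin{proof}
Use the profile of the previous proof, with an arbitrary report $V'\in\K$ for buyer $j$. A stable set contains $S\setminus\{i,j\}$ and is contained in $S$. The set $S\setminus\{i,j\}$ is blocked by $S\setminus\{j\}$, and $S$ is rejected by $i$. The set $S\setminus\{j\}$ is stable if and only if $j$ rejects $S$. The set $S\setminus\{i\}$ is stable if and only if $j$ accepts it. Exactly one set is stable, so $j$ accepts $S$ if and only if she accepts $S\setminus\{i\}$. Applying this to all multiples of $\varphi_k$ gives
\[
\frac{\varphi_k(x_j(S))}{y_j(S)}=\frac{\varphi_k(x_j(S\setminus\{i\}))}{y_j(S\setminus\{i\})}.
\]
Letting $k\to\infty$ shows that the payment shares are equal. Since $\varphi_k$ is strictly increasing, so are the resource shares.
\end{proof}

\section{Explicit characterizations}\label{explicit}
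Admissibility is a condition on all profiles of utility functions. For the class $\C$ we now reduce it to finitely many comparisons between shares. For $c\in[0,1]^n$, say that $S$ is \emph{blocked at $c$} if there is a set $T\supsetneq S$ with $x_j(T)\leq c_j$ for all $j\in T\setminus S$. This property depends only on the entries of $c$ outside $S$, and it is preserved when $c$ increases.

\medskip\hrule\smallskip
\noindent{\bf Conditions on a schedule for the class $\C$:}
\begin{itemize}
\item[(P)] $y(S)=x(S)$ for all $S$.
\item[(U)] For any two distinct sets $R$ and $S$, either $R$ is blocked at $x(S)$ or $S$ is blocked at $x(R)$.
\item[(E)] Whenever $R\subsetneq T$, $i\in(S\cap T)\setminus R$ and $x_i(T)<x_i(S)$, either $R$ or $S$ is blocked at the vector $c$ given by
\[
c_i=0,\qquad c_j=\begin{cases}\max\{x_j(S),x_j(R)\}&\text{if }j\in R,\\ \max\{x_j(S),x_j(T)\}&\text{if }j\notin R\cup\{i\}.\end{cases}
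\]
\end{itemize}
\hrule\medskip

These conditions can be checked in time polynomial in the size $n2^n$ of the schedule.

\begin{theorem}\label{test}
A schedule is admissible for $\C$ if and only if it satisfies \emph{(P)}, \emph{(U)} and \emph{(E)}.
\end{theorem}
\begin{proof}
We first show that (P) is necessary. Suppose that the schedule is admissible and $y_i(S)>x_i(S)$. Let $i$ report $G_i(z)=z$, let each $j\in S\setminus\{i\}$ report $y_j(S)\min\{1,z/x_j(S)\}$, and let the others report zero. The stable set $W\subseteq S$ is non-empty, because $\{i\}$ blocks $\emptyset$. It contains $i$, because the others together can pay at most $1-y_i(S)$. All buyers in $S\setminus W$ accept $S$, so $W=S$. But $i$ rejects $S$. Hence $y(S)\leq x(S)$, and the two vectors are equal since they have the same sum.

Now assume (P). For $U\in\C$ the ratio $U(z)/z$ is non-increasing. So each report of buyer $i$ has a cutoff $c_i\in[0,1]$ such that she accepts $S$ exactly when $x_i(S)\leq c_i$. Every cutoff arises, from the report $\min\{z,c_i\}$. We may therefore replace profiles by vectors in $[0,1]^n$.

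Condition (U) holds if and only if there is never more than one stable set. Indeed, if it fails for $R$ and $S$, then both are stable at the componentwise maximum of $x(R)$ and $x(S)$. Conversely, if both are stable at $c$, then $c\geq x(R)$ and $c\geq x(S)$, so (U) fails.

It remains to show that, given (U), condition (E) holds if and only if a stable set always exists. For a fixed buyer $i$, write $c^t$ for the vector $c$ with its $i$th entry replaced by $t$.

Suppose (E) fails for $R,S,T,i$, with associated vector $c$. Then $R$ is stable at $c^0$ and $S$ is stable at $c^1$. Let $t=x_i(T)$ and suppose that $W$ is stable at $c^t$. If $i\in W$, then $W$ is stable at $c^1$, so $W=S$; but $x_i(S)>t$. If $i\notin W$, then $W$ is stable at $c^0$, so $W=R$; but $T$ blocks $R$ at $c^t$. So $c^t$ has no stable set.

Suppose (E) holds. We show that every $d\in[0,1]^n$ has a stable set, by induction on the number of its entries outside $\{0,1\}$. If there are none, then $\{j:d_j=1\}$ is stable. Otherwise choose $i$ with $0<d_i<1$, and let $R$ and $S$ be stable at $d^0$ and $d^1$ respectively. Then $i\notin R$ and $i\in S$. Assume that neither set is stable at $d$. Then $x_i(S)>d_i$, and some set $T$ blocks $R$ at $d$. Since $T$ does not block $R$ at $d^0$, it contains $i$, and so $x_i(T)\leq d_i<x_i(S)$. The vector $c$ in (E) satisfies $c\leq d^0\leq d^1$. Hence $R$ is blocked at $d^0$ or $S$ is blocked at $d^1$, a contradiction.
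\end{proof}

The cutoffs also show that a schedule satisfying (P) is monotonic exactly when $x_i(A)\geq x_i(B)$ for $i\in A\subseteq B$. Thus for the class $\C$, the mechanisms in Theorem \ref{converse} are precisely those given by the cross-monotonic sharing schedules of \cite{KW} with positive shares.

\begin{example}
We verify that the schedule of Example \ref{nonmono} is admissible. If $c_1<\frac13$, buyer 1 accepts no set. The schedule restricted to $\{2,3\}$ is monotonic, so there is exactly one stable set. If $c_1\geq\frac13$, every non-empty set without buyer 1 is blocked by adding her. Let $Q=\{2,3\}$ if $c_2,c_3\geq\frac13$, and let $Q=\{j\in\{2,3\}:c_j\geq\frac23\}$ otherwise. Among the sets containing buyer 1, exactly $Q\cup\{1\}$ is unblocked and accepted by its other members. If $Q\neq\emptyset$ or $c_1=1$, this set is stable and it blocks $\emptyset$. In the remaining case $c_2,c_3<\frac23$, no non-empty set is affordable, and only $\emptyset$ is stable. By Theorem \ref{stable}, the mechanism has all the properties listed in Theorem \ref{converse} except the absence of displacement.
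\end{example}

Finally we consider the \emph{equal split mechanism}, which is the monotonic aggregation mechanism with $x_i(S)=y_i(S)=1/|S|$ for $i\in S$. Let $\mathrm{OPT}(U)$ be the supremum of $\sum_iU_i(z_i)$ over all ways of dividing the resource, and let $H_m=1+\frac12+\dots+\frac1m$. The second part of the next theorem adapts the harmonic-sum argument of \cite{MS,BGR}, and Theorem \ref{converse} extends its reach beyond mechanisms that are assumed to have fixed shares.

\begin{theorem}\label{equal}
\begin{enumerate}
\item On a rich class, the equal split mechanism is the only coalition-strategyproof and individually consistent mechanism with equal treatment.
\item On $\C$, its bid satisfies $\mathrm{OPT}(U)\leq(1+H_{n-1})\,b(U)$ for all $U$. No coalition-strategyproof and individually consistent mechanism without displacement achieves a smaller factor.
\end{enumerate}
\end{theorem}
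\begin{proof}
The equal split mechanism has equal treatment, since a loser with the same report as a winner could afford to join the winners. Its other properties follow from Theorem \ref{converse}. Conversely, consider any mechanism with the three properties in the first part. Let buyer $i$ report $G_i(1)>1$, so that some buyer $j$ wins. If $i$ loses, let her copy the report of $j$. Were she to lose again, $j$ would still win by Lemma \ref{loser}, contrary to equal treatment. So the mechanism is sovereign, and Theorem \ref{stable} applies at each price. The division of $S$ occurs when all its members make the same report $h$, so its shares are equal.

For the second part, number the buyers from $n$ down to $1$ so that buyer $k$ minimizes $U_i(1/k)$ among $i\leq k$. Then $kU_k(1/k)\leq b(U)$. Since $U_k\in\C$, this gives $U_k(z)\leq b(U)\max\{1/k,z\}$ for all $z$. If $\sum_kz_k=1$, then
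\[
\sum_k\max\{1/k,z_k\}=H_n+\sum_k\max\{0,z_k-1/k\}\leq H_n+1-\frac1n=1+H_{n-1}.
\]

For the lower bound, Theorems \ref{converse} and \ref{test} show that at price $1$ the mechanism uses a cross-monotonic schedule with $y=x$. Fix $0<\varepsilon<1/n$ and give buyer $n$ the utility $(1-\varepsilon)z$, so that she rejects every set. Number the others from $n-1$ down to $1$ so that buyer $k$ has the largest share in $\{1,\dots,k\}$, and give her the utility $\frac{1-\varepsilon}{k}\min\{1,z/\varepsilon\}$. In any set whose highest-numbered member is $k<n$, this buyer must pay at least $1/k$, and she rejects. So no non-empty set is affordable, and $b(U)<1$. Giving $\varepsilon$ to each of the first $n-1$ buyers and the rest to buyer $n$ shows that $\mathrm{OPT}(U)\geq(1-\varepsilon)(H_{n-1}+1-(n-1)\varepsilon)$. Now let $\varepsilon\to0$.
\end{proof}

\section{Conclusion}
We have shown that fixed shares are forced by coalition-strategyproofness on every rich class of utilities, for deterministic mechanisms with exact division, voluntary participation and no free shares. The reports can decide who takes part in the purchase, but they have no further influence on what each participant gets. Among sovereign and unit invariant mechanisms, the only freedom left is the choice of an admissible schedule, and the non-monotonic ones all involve exact coincidences between shares.

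Several questions remain open. We do not know whether shares must be fixed for classes that are not rich but contain several shapes, such as $cz^\alpha$ with $\frac12\leq\alpha\leq1$. We have not described how the winners may be chosen without sovereignty. We also do not know whether a non-monotonic admissible schedule can improve on the factor $1+H_{n-1}$.

\end{document}
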